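\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\mean}{mean}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\widehat{\mathrm{se}}}

\title{\textbf{Near-optimal generalized full matching with squared distances:
an exact imbalance law and a sharp threshold for inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Large matched studies with several treatment conditions rely on approximation
algorithms. We determine how much bias an approximation guarantee leaves open.
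The objective is Rosenbaum's mean distance between conditions, with squared
distances, for any fixed number of conditions and any fixed minimum group
composition. Units are sampled independently, and in each condition their
$d\ge2$ covariates have a density bounded above and below on a common convex
body. Among matchings within a factor $1+\eps$ of the optimum $L^*$, the
largest imbalance in a smooth function is $\sqrt{H\eps L^*}+o_P(n^{-1/d})$,
where $H$ is an explicit mean squared gradient.

For $d=2$, and for $d=3$ under a density condition that allows jumps, the
usual confidence interval is valid for all outcome-blind
$(1+\eps_n)$-approximate matchings with groups of size $o(\sqrt n)$ when
$\eps_n=o(n^{2/d-1})$, and in general only then. This assumes smooth outcome
regressions, and either a constant conditional effect or a matching focused on
one condition. No constant factor above one suffices. We also show that the
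fast algorithm of S\"avje, Higgins and Sekhon gives valid intervals in these
dimensions, under a similar density condition and with heterogeneous effects,
when its seeds are chosen in random order.
\end{abstract}

\section{Introduction}

\subsection{A matched study of seven million voters}

S\"avje, Higgins and Sekhon (2017) extrapolate the voter mobilization
experiment of Gerber, Green and Larimer (2008) to the registered voters of
Michigan. The study has six conditions and almost seven million units.
Selection into the experiment depended on geography in an unknown way. To
adjust for it, the authors introduce generalized full matching, which divides
the units into homogeneous groups that contain every condition. An optimal
division is out of reach, so they construct one whose largest within-group
distance is at most four times the best possible.

A guarantee of this kind concerns distances, but the investigator cares about
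bias. The usual link is that bias is at most a multiple of the typical
within-group distance. With $d$ continuous covariates, that distance is of
order $n^{-1/d}$ (Abadie and Imbens, 2006). Two geographical coordinates
already make it as large as the standard error. The usual link therefore does
not justify a confidence interval even for an optimal matching. Nor does it
say whether anything is lost by settling for a near-optimal one.

\subsection{Methodological contribution}

We answer both questions for the mean-distance objective of Rosenbaum (1991)
with squared distances, extended to several conditions. Throughout, the
covariate densities are bounded above and below on a convex body, and the
functions to be balanced are smooth.

Theorem~\ref{thm:law} shows that imbalance is governed by the \emph{optimality
gap}. A matching with objective value $L$ has imbalance at most
$\sqrt{H(L-L^*)}$ to first order, and some matching attains this value. The
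distances that no matching can avoid contribute nothing at this order. The
constant $H$ does not depend on the matching constraints, and no smoothness is
required of the propensity scores.

Theorem~\ref{thm:threshold} gives the resulting threshold for inference. It
covers constant conditional effects when all units are matched, and
heterogeneous effects when the matching is focused on one condition. With two
covariates, an approximation factor certifies the usual interval exactly when
the factor tends to one. With three covariates and a weak density condition,
it must be $1+o(n^{-1/3})$.

An algorithm can still be valid for reasons other than its guarantee.
Theorem~\ref{thm:alg} shows that this is the case for the algorithm of
S\"avje et al.\ with two or three covariates and a similar density condition,
provided that seeds are chosen in random order.

The closest earlier work is Jin (2026). For pair matching with squared
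distances, $d\le3$, continuously differentiable densities and propensity
scores below one half, she proves that a gap of $o_P(1/n)$ gives negligible
imbalance. We borrow her idea of bounding imbalance through the concentration
of a perturbed optimal value. The new elements are the exact law, the
necessity of the threshold, rough densities, and groups of variable size with
many conditions. The last of these requires a stability proof that uses no
assignment or flow structure.

\section{Generalized full matching}

\subsection{Background}

The triples $(X_i,W_i,Y_i)$, $i=1,\dots,n$, are independent and identically
distributed. The covariates are $X_i\in\mathbb R^d$ with $d\ge2$, and the
condition is $W_i\in\{1,\dots,k\}$ with $k\ge2$. Write
$\Pr(X\in dx,W=w)=\lambda_w(x)\,dx$ and $h=n^{-1/d}$.

\begin{assumption}\label{as:design}
There is a compact convex set $\mathcal X$ with nonempty interior such that
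each $\lambda_w$ lies between two positive constants on $\mathcal X$ and
vanishes elsewhere.
\end{assumption}

We measure the roughness of the densities by
\[
\omega(u)=\sup_{|z|\le u}\sum_w\int|\lambda_w(x+z)-\lambda_w(x)|\,dx .
\]
It is always true that $\omega(u)\to0$ as $u\to0$. Densities of bounded
variation have $\omega(u)=O(u)$, which allows selection probabilities to jump
at district borders.

For a group $\m$, let $\m_w$ be its members in condition $w$. We consider two
designs, distinguished by an indicator $A_i$ of the \emph{target units}. The
\emph{full design} has $A_i=1$ for all units. The \emph{focused design} has
$A_i=1\{W_i=1\}$. It is the fourth extension of S\"avje et al., and it is used
for effects on the treated or for extrapolation to the units in condition~1.

\begin{definition}
Fix integers $c_1,\dots,c_k\ge1$ and $t\ge\sum_wc_w$. An \emph{admissible
matching} $\M$ is a set of disjoint groups that covers all target units and
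satisfies $|\m_w|\ge c_w$ and $|\m|\ge t$ for all $\m\in\M$ and all $w$.
\end{definition}

Admissible matchings exist with probability tending to one. When none exists,
we set all quantities below to zero.

\subsection{Near-optimal matchings}

Let $a(\m)=\sum_{i\in\m}A_i$ and $N=\sum_iA_i$. The objective is
\[
L(\M)=\sum_{\m\in\M}\frac{a(\m)}N\sum_{w<w'}\;
\mean_{i\in\m_w,\,j\in\m_{w'}}|X_i-X_j|^2 .
\]
A linear change of coordinates covers squared Mahalanobis distances with a
fixed matrix.

\begin{definition}
Let $L^*$ be the minimum of $L$ over admissible matchings. The set
$\mathcal M(\eps)$ of \emph{$(1+\eps)$-approximate matchings} consists of the
admissible $\M$ with $L(\M)\le(1+\eps)L^*$.
\end{definition}

\section{The price of near-optimality}

\subsection{Imbalance}

Let $\phi_1,\dots,\phi_k$ be functions on $\mathbb R^d$ with bounded Lipschitz
gradients and $\sum_w\phi_w=0$. Define
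\[
\Delta(\M)=\sum_{\m\in\M}\frac{a(\m)}N\sum_w\mean_{i\in\m_w}\phi_w(X_i),
\qquad
H=\frac1k\,\E\Big[\sum_w|\nabla\phi_w(X)|^2\Bigm|A=1\Big].
\]
When $\phi_1=-\phi_2=\psi$ and the other functions vanish, $\Delta$ is the
familiar difference in adjusted means of $\psi$ between two conditions. Let
$H_n$ be the sample version of $H$, averaged over the target units.

The analysis compares the sample with a displaced copy,
\[
X_i^u=X_i+\frac uk\nabla\phi_{W_i}(X_i).
\]
Let $L_u$ and $L_u^*$ be the objective and its minimum for the copy. Two
lemmas describe the effect of the displacement. All proofs are given at the
end of the paper.

\begin{lemma}\label{lem:expand}
There is a constant $C$ such that, for all admissible $\M$ and all $u$,
\[
\big|L_u(\M)-L(\M)-2u\Delta(\M)-u^2H_n\big|
\le C\big(|u|L(\M)+u^2\sqrt{L(\M)}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{as:design}, $L^*=(1+o_P(1))\ell_n$ for a deterministic
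$\ell_n$ of exact order $h^2$. For any deterministic $u=O(h)$,
\[
L_u^*-L^*=O_P\big(h^2\{\omega(|u|)+|u|+n^{-1/2}\}\big).
\]
Moreover, $L_u$ has a minimizer with $\sum_\m|\m|^2=O_P(n)$ whose groups, with
probability tending to one, all have size at most $(\log n)^C$ and diameter at
most $h(\log n)^C$.
\end{lemma}

By the first lemma, a suitable displacement lowers the cost of an imbalanced
matching by about $\Delta^2/H$. By the second, it hardly changes the optimum.
The matching must therefore have been suboptimal by that amount. Conversely,
a matching that is optimal for the copy turns out to be imbalanced in the
original sample by just the amount that its gap permits.

\begin{theorem}\label{thm:law}
Suppose Assumption~\ref{as:design} holds and $\eps_n\ge0$ is bounded. For
every $d\ge2$,
\[
\max_{\M\in\mathcal M(\eps_n)}\Delta(\M)=\sqrt{H\eps_nL^*}+o_P(n^{-1/d}),
\]
and the same holds for $-\Delta$. The remainder is
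$o_P(\sqrt{\eps_n}\,n^{-1/d}+n^{-1/2})$ if
\begin{equation}\label{eq:low}
d=2,\qquad\text{or}\qquad d=3\ \text{ and }\ \omega(u)=o(u^{2/3}).
\end{equation}
\end{theorem}

Because of the square root, the returns to optimization come slowly. A
hundredfold reduction of the gap reduces the worst imbalance only tenfold.

\subsection{Inference}

\begin{assumption}\label{as:outcome}
The functions $\mu_w(x)=\E[Y\mid X=x,W=w]$ extend to $\mathbb R^d$ with
bounded Lipschitz gradients. Given $(X,W)$, the error $e=Y-\mu_W(X)$ has
variance bounded away from zero and a bounded fourth moment.
\end{assumption}

Fix a contrast $b\ne0$ and let $\tau=\sum_wb_w\mu_w$. Under selection on
observables, $\tau$ is a conditional average treatment effect. The estimand is
its average over the target units, $\theta_n=N^{-1}\sum_iA_i\tau(X_i)$. With
$\hat\tau_\m=\sum_wb_w\mean_{i\in\m_w}Y_i$, the matching estimator and its
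standard error clustered by group are given by
\[
\hat\theta=\sum_\m\frac{a(\m)}N\hat\tau_\m,\qquad
\se^2=\sum_\m\frac{a(\m)^2}{N^2}(\hat\tau_\m-\hat\theta)^2 .
\]

\begin{definition}
A sequence of matchings is \emph{regular} if it depends only on the covariates,
the conditions and independent random numbers, and its largest group has size
$o_P(\sqrt n)$. It gives \emph{valid intervals} if, for all $z>0$ and a
standard normal $Z$,
\[
\liminf_n\Pr(|\hat\theta-\theta_n|\le z\,\se)\ge\Pr(|Z|\le z).
\]
\end{definition}

Now take $\phi_w=b_w\mu_w-1\{w=1\}\tau$. If the design is focused or $\tau$ is
constant, then $\Delta(\M)$ is exactly the conditional bias of $\hat\theta$.

\begin{theorem}\label{thm:threshold}
Suppose Assumptions~\ref{as:design} and~\ref{as:outcome} and
condition~\eqref{eq:low} hold.
\begin{enumerate}
\item[(a)] Let the design be focused or $\tau$ be constant. If
$\eps_n=o(n^{2/d-1})$, every regular sequence $\M_n\in\mathcal M(\eps_n)$
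gives valid intervals.
\item[(b)] Let $\tau$ be constant and $H>0$, in either design. If $\eps_n$ is
not $o(n^{2/d-1})$, some regular sequence $\M_n\in\mathcal M(\eps_n)$ does not
give valid intervals.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:stable} supplies a regular sequence of optimal matchings, so
part (a) includes the exact optimum.

\subsection{The algorithm with random seeds}

The algorithm of S\"avje et al.\ gives each target unit a neighborhood. It
consists of the $c_w$ nearest units in each condition $w$, counting the unit
itself, and the $t-\sum_wc_w$ nearest remaining units. A maximal family of
disjoint neighborhoods, whose owners are called seeds, forms the initial
groups. Each remaining target unit then joins an initial group that meets its
neighborhood.

The authors leave the choice of seeds open. By the \emph{randomized algorithm}
we mean the following version, with Euclidean distances. Seeds are chosen
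greedily in the order of independent uniform marks. Each remaining target unit
follows the nearest member of its neighborhood that lies in an initial group.

\begin{theorem}\label{thm:alg}
Suppose Assumptions~\ref{as:design} and~\ref{as:outcome} hold and
$\omega(u)=O(u^\alpha)$ for some $\alpha\in(0,1]$. In either design, and
whether or not $\tau$ is constant, the conditional bias of $\hat\theta$ under
the randomized algorithm is $O_P(n^{-(1+\alpha)/d}(\log n)^C)$. The algorithm
gives valid intervals if $d=2$, or if $d=3$ and $\alpha>1/2$.
\end{theorem}

The reason is symmetry. The randomized algorithm acts locally and has no
preferred direction, so first-order discrepancies cancel. The proof makes no
use of near-optimality.

\section{Concluding remarks}

Matching objectives are often justified as bounds on worst-case bias (Kallus,
2020). For the objective studied here and a given smooth outcome, such a bound
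is loose in a precise way: only the excess over the optimum matters to first
order. A constant-factor guarantee leaves an excess as large in order as the
optimum itself. For large studies, Theorem~\ref{thm:alg} suggests a cheaper
safeguard than further optimization, which is to shuffle the units before
choosing seeds.

Earlier work on inference after matching without replacement either assumes
that discrepancies are negligible (Abadie and Spiess, 2022) or shows how
inference can fail (S\"avje, 2022; Guo and Rothenh\"ausler, 2023). Jin (2026)
proves that the discrepancies cancel for pairs. Her results are not contained
in ours. Pair matching is a different design, and she also treats uniformity
over smooth functions and an estimated distance matrix.

Several of our tools have precedents. The displacement argument resembles the
use of shear invariance to obtain quadratic shape functions (Bakhtin, Cator
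and Khanin, 2014). Lemma~\ref{lem:small} uses the hole-filling iteration of
Widman (1971). It then bounds one long distance by a local total cost, a step
familiar from optimal transport (see D'Achille, Mattesini and Trevisan, 2026).
Theorem~\ref{thm:alg} combines the locality of random sequential packing
(Penrose and Yukich, 2002) with the kind of cancellation that Abadie and
Imbens (2006) found for nearest neighbors.

Some questions remain open. The exact law is proved for squared distances, and
we make no such claim for unsquared distances or the bottleneck objective.
Theorem~\ref{thm:threshold} does not cover heterogeneous effects in the full
design. We give no fast algorithm that reaches the threshold, and no valid
intervals for $d\ge4$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching
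estimators for average treatment effects. \emph{Econometrica} 74.
\item Abadie, A. and Spiess, J. (2022). Robust post-matching inference.
\emph{J. Amer. Statist. Assoc.} 117.
\item Bakhtin, Y., Cator, E. and Khanin, K. (2014). Space-time stationary
solutions for the Burgers equation. \emph{J. Amer. Math. Soc.} 27.
\item D'Achille, M., Mattesini, F. and Trevisan, D. (2026). Concentration for
random Euclidean combinatorial optimization. arXiv:2602.21851.
\item Gerber, A. S., Green, D. P. and Larimer, C. W. (2008). Social pressure
and voter turnout. \emph{Amer. Polit. Sci. Rev.} 102.
\item Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of
inexact matching in observational studies. \emph{Biometrika} 110.
\item Jin, Y. (2026). When does inexact matching ensure balance and inference
without adjustment? arXiv:2610.10873.
\item Kallus, N. (2020). Generalized optimal matching methods for causal
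inference. \emph{J. Mach. Learn. Res.} 21.
\item Penrose, M. D. and Yukich, J. E. (2002). Limit theory for random
sequential packing and deposition. \emph{Ann. Appl. Probab.} 12.
\item Rosenbaum, P. R. (1991). A characterization of optimal designs for
observational studies. \emph{J. Roy. Statist. Soc. B} 53.
\item S\"avje, F. (2022). On the inconsistency of matching without
replacement. \emph{Biometrika} 109.
\item S\"avje, F., Higgins, M. J. and Sekhon, J. S. (2017). Generalized full
matching and extrapolation of the results from a large-scale voter
mobilization experiment. arXiv:1703.03882.
\item Widman, K.-O. (1971). H\"older continuity of solutions of elliptic
systems. \emph{Manuscripta Math.} 5.
\end{list}

\appendix
\renewcommand\thesection{S\arabic{section}}
\renewcommand\thetheorem{S\arabic{theorem}}
\renewcommand\theequation{S\arabic{equation}}
\setcounter{theorem}{0}\setcounter{equation}{0}

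\section*{Proofs and additional results}

Positive constants $c$ and $C$ may change between lines and never depend on
$n$. The closed ball with center $x$ and radius $r$ is $B(x,r)$.

\section{Preliminaries}

We use the scaled positions $x_i=X_i/h$. The cost of a group is
\[
Q(\m)=a(\m)\sum_{w<w'}\;\mean_{i\in\m_w,\,j\in\m_{w'}}|x_i-x_j|^2 ,
\]
and $T=NL^*/h^2$ is the least total cost. A unit $i\in\m_w$ has \emph{weight}
$\gamma_i=a(\m)/|\m_w|\ge A_i$. Unassigned units have weight zero.

Let $\bar x_w$ be the mean position in $\m_w$. The \emph{center} $z_\m$ is the
average of $\bar x_1,\dots,\bar x_k$. The \emph{anchor} $z_i$ of $i\in\m_w$ is
the average of the $\bar x_{w'}$ with $w'\ne w$. Expanding squares gives
\[
Q(\m)/a(\m)=(k-1)\sum_w\mean_{i\in\m_w}|x_i-\bar x_w|^2
+k\sum_w|\bar x_w-z_\m|^2 .
\]
This and $|x_i-x_j|^2\le2|x_i-z|^2+2|x_j-z|^2$ yield, for every point $z$ and
condition $w$,
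\begin{gather}
\sum_{i\in\m}\gamma_i|x_i-z_\m|^2\le Q(\m)
\le2k\sum_{i\in\m}\gamma_i|x_i-z|^2,\label{eq:center}\\
\sum_{l\in\m}A_l\mean_{i\in\m_w}|x_i-x_l|^2\le4Q(\m).\label{eq:target}
\end{gather}
Expanding around the anchor gives
\begin{equation}\label{eq:anchor}
Q(\m)=(k-1)\sum_{i\in\m_w}\gamma_i|x_i-z_i|^2+Q_{-w}(\m),
\end{equation}
where $Q_{-w}(\m)\ge0$ does not depend on the positions in $\m_w$. Since
$z_\m-z_i=(\bar x_w-z_i)/k$, we also have
\begin{equation}\label{eq:diam}
\diam\m\le3\max_{i\in\m}|x_i-z_i| .
\end{equation}

In the focused design, suppose $w\ne1$ and $|\m_w|>t$. Dropping the member of
$\m_w$ farthest from its anchor preserves admissibility, and by
\eqref{eq:anchor} it does not raise the cost. In both designs there is
therefore an optimal matching in which every assigned unit has
$\gamma_i\ge1/t$. We call such a matching a \emph{trimmed optimum}.

\section{Stability of the optimum}

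Fix $K$, and let $D$ be the convex set of points within distance $K$ of
$\mathcal X/h$. Take $n-1$ sampled units. A \emph{perturbation} of them moves
each unit at most $K$ and adds at most one unit in $D$.

Put $\vartheta=1/(d^2+d+2)$ and let $r_0$ be a large constant. For $x\in D$,
let $r(x)$ be the least integer $r\ge r_0$ with the following property.
\begin{quote}
In every perturbation and for every $R\in[r,\diam D]$, each ball with center
in $D\cap B(x,R^3)$ and radius $\rho\in[R^\vartheta,R]$ contains at least
$c\rho^d$ units of each condition and at most $C\rho^d$ units in total.
\end{quote}
By convexity, such a ball meets $\mathcal X/h$ in a volume of order $\rho^d$,
even after its radius is reduced by $K$. Apply Chernoff's inequality, with a
union bound over dyadic values of $R$ and $\rho$ and a net of centers. For
suitable constants this gives
\begin{equation}\label{eq:tail}
\Pr(r(x)>r)\le C\exp(-r^c)\qquad\text{for all }x\in D,\ r\ge1 .
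\end{equation}
The upper bound on counts extends to larger balls inside $B(x,R^3)$ by
covering.

\begin{lemma}\label{lem:small}
In a trimmed optimum of any perturbation, every group whose convex hull meets
$B(x,r(x)^2)$ has diameter at most $r(x)$.
\end{lemma}

\begin{proof}
Suppose a group $\m^*$ of diameter $R>r(x)$ has a point
$x^*\in B(x,r(x)^2)$ in its hull. If a group of diameter above $2R$ has a hull
point in $B(x^*,R^2)$, replace $(\m^*,x^*,R)$ by that group, point and
diameter, and repeat. The diameter more than doubles each time, so the process
stops with $|x^*-x|\le2R^2$.

Now every group whose hull meets $B(x^*,R^2)$ has diameter at most $2R$. The
count bounds hold throughout this ball at all radii between $s=R^\vartheta$
and $R$. We derive a contradiction for large $R$, which suffices because
$R>r_0$.

\medskip\noindent\emph{Step 1: the total cost near $x^*$ is small.}
Let $F(q)$ be the total cost of the groups centered in $B(x^*,q)$. Fix
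$q\in[10R,R^2/2]$ and dissolve these groups. They have at most $Cq^d$ members.
Call a unit \emph{free} if it is now unassigned.

Take a maximal $3s$-separated subset of $D$ that contains $x^*$. Call a point
$p$ of this net \emph{complete} if $p\in B(x^*,q)$ and all units in $B(p,s)$
are free. The point $x^*$ is complete. At each complete $p$, form $k$
\emph{hosts}, numbered $1,\dots,k$, each with $t$ units of every condition
from $B(p,s)$. Send every other member $j$ of the dissolved groups to host
number $W_j$ at the nearest complete point, and let $u_j$ be its distance to
that point. The result is admissible.

A host that receives $J$ units receives them all from one condition. By
\eqref{eq:center} with $z=p$, its cost is at most
\[
2k(kt+J)\Big(ks^2+\frac{\sum u_j^2}{t+J}\Big)
\le C\Big((1+J)s^2+\sum u_j^2\Big),
\]
where the sums run over the units it receives. Optimality therefore gives
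\begin{equation}\label{eq:rematch}
F(q)\le Cs^2q^d+C\sum_ju_j^2 .
\end{equation}

Fix $u\ge60s$. Call a unit \emph{$u$-crossing} if it is at least $u/8$ from the
center of its original group and exactly one of the two lies in $B(x^*,q)$.
Consider a unit $j$ with $u_j>u$. Since $x^*$ is complete,
$u<|x_j-x^*|\le2q$. If $|x_j-x^*|>q+u/8$, then $j$ is $u$-crossing. Otherwise
put
\[
y=x^*+\Big(1-\frac u{3q}\Big)(x_j-x^*)\in D .
\]
Then $|y-x_j|\le2u/3$ and $|y-x^*|\le q-u/5$. A net point within $3s$ of $y$
lies in $B(x^*,q)$ and within $u$ of $x_j$, so it is not complete. Hence some
unit within $4s$ of $y$ belongs to a group centered outside $B(x^*,q)$. That
unit is $u$-crossing, because $u/5-4s\ge u/8$.

The map $x_j\mapsto y$ is a homothety with ratio at least $1/3$, so each unit
arises in this way from at most $Cs^d$ units $j$. It follows that
\[
\#\{j:u_j>u\}\le Cs^d\,\#\{u\text{-crossing units}\}.
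\]
The group of a crossing unit has its center at a distance in $(q-2R,q+2R]$
from $x^*$. Integrate the last display against $2u\,du$, and use
\eqref{eq:center} and $\gamma_i\ge1/t$. With \eqref{eq:rematch}, this gives
\[
F(q-2R)\le F(q)\le Cs^2q^d+\kappa\{F(q+2R)-F(q-2R)\},\qquad\kappa=Cs^d .
\]
Rearranging,
\[
F(q-2R)\le\frac\kappa{\kappa+1}F(q+2R)+\frac{Cs^2q^d}{\kappa+1}.
\]
Iterate this $\lceil s^{d+1}\rceil$ times, starting from $q=10R$. All radii
remain below $Cs^{d+1}R\le R^2/2$. The final value of $F$ is at most
$CR^{2d+2}$, and it is multiplied by at most $e^{-cs}$. Thus
\begin{equation}\label{eq:energy}
F(8R)\le Cs^{2+d(d+1)}R^d=CR^{d+1}.
\end{equation}

\noindent\emph{Step 2: an improving cycle.}
By \eqref{eq:diam}, some $i_0\in\m^*$ is at a distance between $R/3$ and $R$
from its anchor. Let $w$ be its condition. Fix a large integer $J$ and put
$\rho=R/(10J)$. Let $y_1,\dots,y_{J+1}$ be equally spaced from $y_1=z_{i_0}$
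to $y_{J+1}=x_{i_0}$. The balls $B(y_l,\rho)$ are disjoint, and every group
that meets one of them is counted in $F(8R)$.

Each ball contains at least $c\rho^d$ units of condition $w$. By
\eqref{eq:anchor} and \eqref{eq:energy}, at most $CR^{d+1}/\rho^2$ of them are
assigned and farther than $\rho$ from their anchors. For fixed $J$, this is
$o(\rho^d)$ as $R\to\infty$.

Next consider the total weight of the condition-$w$ units in the ball. It
equals the sum, over target units, of the fraction of their group's
condition-$w$ members that lie in the ball. Target units in $B(y_l,2\rho)$
contribute at most $C\rho^d$. By \eqref{eq:target}, the others contribute at
most $4F(8R)/\rho^2=o(\rho^d)$.

Hence, for each $l\le J$, the ball $B(y_l,\rho)$ contains a unit $i_l$ of
condition $w$ that is either unassigned, or within $\rho$ of its anchor with
$\gamma_{i_l}\le C_1$. The constant $C_1$ does not depend on $J$.

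For $l=0,\dots,J$, let $i_{l+1}$ take the place of $i_l$, where $i_{J+1}=i_0$.
Taking the place of an unassigned unit means becoming unassigned, which can
occur only if $w$ is not a target condition. All group compositions are
unchanged. By \eqref{eq:anchor}, the cost changes by at most $k-1$ times
\[
\gamma_{i_0}\big(\rho^2-R^2/9\big)+JC_1(2R/J)^2 .
\]
Since $\gamma_{i_0}\ge1/t$, this is negative for large $J$, which contradicts
optimality.
\end{proof}

\begin{lemma}\label{lem:addone}
Let $S$ consist of the $n-1$ units, each moved at most $K$. Let $S^+$ have one
more unit, of any condition, at $x\in D$. Then
$|T(S^+)-T(S)|\le Cr(x)^{d+2}$.
\end{lemma}

\begin{proof}
Write $r=r(x)$. If $r\ge c\diam D$, both costs are at most
$Cn(\diam D)^2\le Cr^{d+2}$. Suppose instead that $r$ is smaller.

In a trimmed optimum of $S$, add the new unit to the group of a target unit in
$B(x,r)$. In a trimmed optimum of $S^+$, delete the new unit. If it was
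assigned, merge the rest of its group with the group of a target unit in
$B(x,Cr)\setminus B(x,2r)$. The count bounds supply both target units. By
Lemma~\ref{lem:small}, the two merged groups are distinct, and in both
operations the modified group has diameter at most $Cr$ and size at most
$Cr^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Choose $K$ to bound the scaled displacements, and put $T_u=NL_u^*/h^2$. By
\eqref{eq:tail} and Lemma~\ref{lem:addone}, the effect of adding one unit has
a bounded second moment, uniformly in its position and condition. The
Efron--Stein inequality gives $\Var T_u\le Cn$.

Let $P_u$ be the law of $(X^u,W)$. Change the laws of the units from $P_0$ to
$P_u$ one at a time. The function $(x,w)\mapsto\E[T(S^+)-T(S)]$ is bounded, so
\[
|\E T_u-\E T_0|\le Cn\|P_u-P_0\|_1 .
\]

To bound this norm, let $\tilde\lambda$ be a mollification of $\lambda_w$ at
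scale $|u|$. Then $\|\tilde\lambda-\lambda_w\|_1\le\omega(|u|)$ and
$\|\nabla\tilde\lambda\|_1\le C\omega(|u|)/|u|$. For small $u$, the map
$\Phi(x)=x+(u/k)\nabla\phi_w(x)$ is a bi-Lipschitz bijection with Jacobian
$1+O(|u|)$. Its action on densities preserves $L^1$ distances, and it moves
$\tilde\lambda$ by
\[
\int|\tilde\lambda(x)-\tilde\lambda(\Phi(x))\det\nabla\Phi(x)|\,dx
\le C|u|(1+\|\nabla\tilde\lambda\|_1).
\]
Thus $\|P_u-P_0\|_1\le C\{\omega(|u|)+|u|\}$. Since $N/n\to\E A>0$, the bound
on $L_u^*-L^*$ follows.

Apply Lemma~\ref{lem:small} at the position of each unit, with $r$ computed
from the other units. The unit's group has diameter at most $r$, size at most
$Cr^d$ and cost at most $Cr^{d+2}$. With \eqref{eq:tail}, this proves the
claims about the minimizer and shows that $\E T_0\le Cn$.

Finally, $T_0$ is at least the sum, over units in condition 1, of the squared
distance to the nearest other unit. The densities are bounded, so
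$\E T_0\ge cn$. Take $\ell_n=h^2\E T_0/\E N$.
\end{proof}

\section{The imbalance law}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
For $i\in\m_w$ and $j\in\m_{w'}$, put
$g_{ij}=\nabla\phi_w(X_i)-\nabla\phi_{w'}(X_j)$. Then
\[
|X_i^u-X_j^u|^2=|X_i-X_j|^2+\frac{2u}k(X_i-X_j)\cdot g_{ij}
+\frac{u^2}{k^2}|g_{ij}|^2 .
\]
By Taylor's theorem,
\[
(X_i-X_j)\cdot g_{ij}
=(\phi_w-\phi_{w'})(X_i)+(\phi_{w'}-\phi_w)(X_j)+O(|X_i-X_j|^2).
\]
Since $\sum_{w'}(\phi_w-\phi_{w'})=k\phi_w$, the linear terms contribute
$2u\Delta(\M)+O(|u|L(\M))$ to $L_u(\M)$.

For the quadratic terms, write $a(\m)=\sum_{l\in\m}A_l$. In the term for $l$,
evaluate both gradients at $X_l$ instead. By \eqref{eq:target} and the
Cauchy--Schwarz inequality, the total error is $O(u^2\sqrt{L(\M)})$. The
identity
$\sum_{w<w'}|\nabla\phi_w-\nabla\phi_{w'}|^2=k\sum_w|\nabla\phi_w|^2$
shows that what remains is $u^2H_n$.
\end{proof}

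Call a positive deterministic sequence $\sigma=\sigma_n$ a \emph{resolution}
if
\[
\sigma=O(h)\qquad\text{and}\qquad
h^2\{\omega(\sigma)+\sigma+n^{-1/2}\}=o(\sigma^2).
\]
Any $\sigma$ of exact order $h$ is a resolution. Under \eqref{eq:low}, so is
any $\sigma$ with $n^{-1/2}\le\sigma=O(h)$. For $d=2$ this is the previous
case. For $d=3$, the three terms divided by $\sigma^2$ are $o(1)$,
$O(n^{-1/6})$ and $O(n^{-1/6})$.

Given a resolution, write
\[
\xi(\M)=\Delta(\M)/\sigma,\qquad\eta(\M)=\{L(\M)-L^*\}/\sigma^2 .
\]
Let $\M_v$ be the minimizer of $L_{-v\sigma}$ from Lemma~\ref{lem:stable}.

\begin{lemma}\label{lem:parabola}
Fix $v\in\mathbb R$ and $C_0>0$. Uniformly over admissible $\M$ with
$L(\M)\le C_0h^2$,
\begin{equation}\label{eq:support}
\eta(\M)-2v\xi(\M)+v^2H\ge-o_P(1).
\end{equation}
Moreover, $\xi(\M_v)\to vH$ and $\eta(\M_v)\to v^2H$ in probability.
\end{lemma}

\begin{proof}
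Put $u=-v\sigma$. By Lemma~\ref{lem:expand} and $H_n\to H$, the left side of
\eqref{eq:support} equals $\{L_u(\M)-L^*\}/\sigma^2+o_P(1)$ uniformly. By
Lemma~\ref{lem:stable} and the subadditivity of $\omega$, we have
$L_u^*-L^*=o_P(\sigma^2)$. This proves \eqref{eq:support}.

Next, $L(\M_v)\le2L_u^*+Cu^2=O_P(h^2)$. The same expansion therefore applies
to $\M_v$ and gives
\[
\eta(\M_v)-2v\xi(\M_v)+v^2H=o_P(1).
\]
Subtract this from \eqref{eq:support}, applied to $\M_v$ with $v\pm\delta$ in
place of $v$. We obtain $|\xi(\M_v)-vH|\le\delta H/2+o_P(1)$ for every
$\delta>0$. Both limits follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take $\sigma=h$ for the first claim and $\sigma=\sqrt{\eps_n}\,h+n^{-1/2}$ for
the second. In both cases $\eps_n\ell_n/\sigma^2$ is bounded. By passing to
subsequences, we may assume that it converges to some $g\ge0$. We must show
that the maximum of $\xi$ over $\mathcal M(\eps_n)$ tends to $\sqrt{gH}$ in
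probability.

On $\mathcal M(\eps_n)$ we have $\eta\le g+o_P(1)$. Applying
\eqref{eq:support} with $\pm v$ gives
\[
\max_{\mathcal M(\eps_n)}|\xi|\le\frac{g+v^2H}{2v}+o_P(1)
\qquad\text{for all }v>0 .
\]
The infimum of the fraction is $\sqrt{gH}$. This proves the upper bound, and
it proves the whole claim if $gH=0$.

Otherwise take $0<v<\sqrt{g/H}$. By Lemma~\ref{lem:parabola}, $\M_v$ lies in
$\mathcal M(\eps_n)$ with probability tending to one, and $\xi(\M_v)\to vH$.
Let $v$ increase to $\sqrt{g/H}$. For $-\Delta$, change the signs of all the
$\phi_w$.
\end{proof}

\section{Inference}

Let $\mathcal F$ be generated by the covariates, the conditions and the
matching. Put $\bar\theta=\E[\hat\theta\mid\mathcal F]$ and
\[
U_\m=\sum_{i\in\m}b_{W_i}\gamma_ie_i,\qquad
V=\sum_\m\Var(U_\m\mid\mathcal F),\qquad
D_\m=a(\m)\big(\E[\hat\tau_\m\mid\mathcal F]-\bar\theta\big).
\]

\begin{lemma}\label{lem:clt}
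For a regular sequence, $V\ge cn$ with probability tending to one. The law of
$N(\hat\theta-\bar\theta)/\sqrt V$ given $\mathcal F$ converges in probability
to the standard normal. Furthermore,
\[
N^2\se^2=(1+o_P(1))\Big(V+\sum_\m D_\m^2\Big).
\]
\end{lemma}

\begin{proof}
The weights in each condition sum to $N$, so $V\ge cN^2/n$. Given
$\mathcal F$, the $U_\m$ are independent and centered, and their sum is
$N(\hat\theta-\bar\theta)$. Their variances $v_\m$ satisfy
$\max v_\m\le C\max a(\m)^2=o_P(V)$. Their fourth moments are at most
$Cv_\m^2$, and so sum to $o_P(V^2)$. Lyapunov's theorem gives normality, and
Chebyshev's inequality gives $\sum U_\m^2=(1+o_P(1))V$.

Now write
\[
a(\m)(\hat\tau_\m-\hat\theta)=U_\m+D_\m-a(\m)(\hat\theta-\bar\theta).
\]
The squares of the last terms sum to $O_P(V\max a(\m)/N)=o_P(V)$. The cross
term $\sum U_\m D_\m$ has conditional variance at most
$\max v_\m\sum D_\m^2$, so it is $o_P(V+\sum D_\m^2)$.
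\end{proof}

Consequently, a regular sequence gives valid intervals whenever
$\bar\theta-\theta_n=o_P(n^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In both parts, $\bar\theta-\theta_n=\Delta(\M)$. In part (a),
$\eps_nL^*=o_P(1/n)$. Theorem~\ref{thm:law} then gives $\Delta=o_P(n^{-1/2})$
uniformly over $\mathcal M(\eps_n)$, which proves validity.

For part (b), take a subsequence on which $\eps_n\ge\delta n^{2/d-1}$ for some
$\delta>0$. There, $\eps_n\ell_n\ge c\delta/n$. Apply
Lemma~\ref{lem:parabola} with $\sigma=n^{-1/2}$ and a small $v>0$. Along the
subsequence, $\M_v\in\mathcal M(\eps_n)$ with probability tending to one, and
$\sqrt n\,\Delta(\M_v)\to vH>0$. Use $\M_v$ whenever it lies in
$\mathcal M(\eps_n)$, and a trimmed optimum otherwise.

By Lemma~\ref{lem:stable}, this sequence is regular and $V=O_P(n)$. Since
$\tau$ is constant, $|D_\m|/a(\m)$ is at most a constant times the largest
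unscaled group diameter. Hence $\sum D_\m^2=o_P(n)$. By Lemma~\ref{lem:clt},
the conditional coverage is
\[
\Pr(|Z+\beta_n|\le z\mid\mathcal F)+o_P(1),\qquad\beta_n=N\Delta/\sqrt V,
\]
with $Z$ independent of $\mathcal F$. The first term is strictly decreasing in
$|\beta_n|$. Along the subsequence, $\beta_n$ exceeds a positive constant with
probability at least $1/2$ for large $n$. The lower limit of the coverage is
therefore below the nominal level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $\psi_w=b_w\mu_w$. Let $\kappa_{li}=A_l/|\m_{W_i}|$ if $l$ and $i$ share a
group $\m$, and let $\kappa_{li}=0$ otherwise. Then
\begin{equation}\label{eq:pairs}
N(\bar\theta-\theta_n)
=\sum_{l\ne i}\kappa_{li}\{\psi_{W_i}(X_i)-\psi_{W_i}(X_l)\}.
\end{equation}
Let $s=\log n$ and $r=s^{d+3}$. We write $\Lambda$ for any factor bounded by a
power of $\log n$.

\medskip\noindent\emph{Locality.}
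With probability tending to one, every ball of radius $s$ centered in
$\mathcal X/h$ contains at least $t$ units of each condition and at most
$Cs^d$ units in total. Neighborhoods then have radius at most $s$, and groups
have diameter at most $4s$. In particular, the sequence is regular.

Join two target units if their neighborhoods intersect. This graph has edges
of length at most $2s$ and degrees at most $Cs^d$. Whether a unit is a seed is
determined by the paths that start from it and have decreasing marks. The
probability that any such path has $j=\lceil s^{d+1}\rceil$ vertices is at most
$n(Cs^d)^j/j!\to0$.

On these events, run the algorithm using only the units in $B(p,r)$, for any
$p\in\mathcal X/h$. By convexity, all neighborhoods in this run have radius at
most $2s$, and those of units in $B(p,r-s)$ are unchanged. Since $r$ is much
larger than $sj$, the groups that meet $B(p,2s)$ are the same as in the full
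run.

Let $\tilde\kappa_{li}$ be computed from this local run, with $p$ the midpoint
of $x_l$ and $x_i$. Set it to zero if the run is infeasible, if
$|x_l-x_i|>4s$, or if $B(p,r)$ contains more than $r^{d+1}$ units. Let
$\tilde S$ be the sum \eqref{eq:pairs} with $\tilde\kappa$ in place of
$\kappa$. The two sums agree with probability tending to one.

\medskip\noindent\emph{Variance.}
Replacing one unit and its mark affects at most $\Lambda$ nonzero terms, each
of size at most $Csh$. The Efron--Stein inequality gives
$\Var\tilde S\le\Lambda nh^2$.

\medskip\noindent\emph{Mean.}
In the original coordinates, define
\[
G_{ww'}(x,y)=\lambda_w(x)\lambda_{w'}(y)\,
\E[\tilde\kappa_{12}\mid X_1=x,W_1=w,X_2=y,W_2=w'].
\]
By antisymmetry of $\psi_{w'}(y)-\psi_{w'}(x)$,
\[
\E\tilde S=\binom n2\sum_{w,w'}\iint
\{G_{ww'}(x,y)-G_{ww'}(y,x)\}\{\psi_{w'}(y)-\psi_{w'}(x)\}\,dx\,dy .
\]
Reflection through $p=(x+y)/2$ exchanges $x$ and $y$ and commutes with the
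local run. That run sees only the units in $B(p,rh)$, and
$0\le\tilde\kappa_{12}\le1$. Comparing the law of the other $n-2$ units with
its reflection, one unit at a time, bounds $|G_{ww'}(x,y)-G_{ww'}(y,x)|$ by
\[
C\sum_{w''}\Big(|\lambda_{w''}(x)-\lambda_{w''}(y)|
+n\int_{|z|\le rh}|\lambda_{w''}(p+z)-\lambda_{w''}(p-z)|\,dz\Big).
\]
Only $|y-x|\le4sh$ contributes. For such a fixed $y-x$, the integral of the
bound over $p$ is at most $Cr^d\omega(2rh)\le\Lambda h^\alpha$. Therefore
\[
|\E\tilde S|\le\Lambda n^2h^{d+1+\alpha}=\Lambda nh^{1+\alpha}.
\]

Since $n^{-1/2}\le h\le h^\alpha$, the mean and variance bounds give
$\bar\theta-\theta_n=O_P(\Lambda h^{1+\alpha})$. This is $o_P(n^{-1/2})$ when
$1+\alpha>d/2$, and Lemma~\ref{lem:clt} completes the proof.
\end{proof}

\end{document}
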